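# Forward-Backward Splitting at the Critical Step Size in Uniformly Convex and q-Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao and Chang stated that an inertial viscosity forward-backward method converges strongly in a uniformly convex, $q$-uniformly smooth space $X$ for steps up to and including $r_*=(\alpha q/k_q)^{1/(q-1)}$. The usual descent estimate degenerates at $r_*$. We show that their statement is false when $q=2$ and $X$ is a Hilbert space, and true in every other case. In those other cases the forward iteration (without a backward step) at $r_*$ has residual $O(n^{-1/q})$.

For $q=2$, neither this rate nor the step bound can be improved, whatever the value of $k_2>1$. On a renorming of $\ell_2$ with that coefficient we construct an operator whose residual is not $o(n^{-1/2})$. For the same operator, suitable steps decreasing to $r_*$ and suitable admissible weights make the viscosity iterates unbounded.

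**Mathematics Subject Classification:** 47H06, 47H09, 47J25, 46B20

**Keywords:** Forward-backward algorithm; critical step size; accretive operator; lower bound; Banach space

## 1. Introduction

Let $X\neq\{0\}$ be a real uniformly convex and $q$-uniformly smooth Banach space, $1<q\le2$, with smoothness coefficient $k_q$. This paper concerns the inclusion
$$0\in Ax+Bx,\tag{1.1}$$
where $A:X\to X$ is $\alpha$-inverse strongly accretive ($\alpha$-isa) of order $q$, $B$ is $m$-accretive, and the solution set $\Gamma$ is nonempty. Two instances will be relevant.

**Example 1** If $X$ is a Hilbert space and $T$ is nonexpansive, then $A=(I-T)/(2\alpha)$ is $\alpha$-isa of order 2. With $B=0$, problem (1.1) asks for a fixed point of $T=I-2\alpha A$.

**Example 2** If the resolvent of $B$ is a sunny nonexpansive retraction, then (1.1) is the variational inequality studied in [2].

The forward-backward map $T_r=(I+rB)^{-1}(I-rA)$ is nonexpansive for
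$$0<r\le r_*:=(\alpha q/k_q)^{1/(q-1)}.\tag{1.2}$$
López, Martín-Márquez, Wang and Xu [10] proved convergence theorems for steps bounded away from $r_*$. Inertia, in the sense of [1], was added by Cholamjiak and Shehu [5] and by Zhao and Chang [18]. The algorithm in [18] is
$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_nf(y_n)+\beta_ny_n+\delta_nT_{r_n}y_n,\tag{1.3}$$
where $f$ is a contraction with constant $\xi<1/q$ and $\alpha_n,\beta_n,\delta_n\ge0$ have sum 1. Strong convergence is asserted under the conditions

(i) $0\le\theta_n\le\theta<1$ and $\sum\theta_n\|x_n-x_{n-1}\|<\infty$;

(ii) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(iii) $\inf r_n>0$ and $r_n\le r_*$ for all $n$;

(iv) $\liminf\delta_n>0$.

These conditions allow $r_n=r_*$ together with $\beta_n=0$. The proof in [18] does not cover this case, since its step (3.15) needs $\alpha q-k_qr_n^{q-1}$ to stay away from zero. By Example 1, the statement contains Halpern's iteration for an arbitrary nonexpansive map of a Hilbert space under (ii) alone, which Suzuki [15] showed can fail.

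The known positive results under (ii) alone require averaging [14] or strong nonexpansiveness [12]. The sharp residual bounds for averaged maps [3, 6] also become void when the averaging is removed. Thus these results do not settle what happens at $r_*$.

The purpose of this paper is to settle it. Call $(X,q)$ *exceptional* if $q=2$ and $X$ is a Hilbert space.

- If $(X,q)$ is not exceptional, the iteration of $I-r_*A$ has residual $O(n^{-1/q})$ (Theorem 3.1).
- The statement of [18] holds exactly when $(X,q)$ is not exceptional, and then for all $\xi<1$ (Theorem 3.2).
- For $q=2$ and each value $k_2>1$, one example shows that $O$ cannot be replaced by $o$, and that $r_n\le r_*$ cannot even be relaxed to $\limsup r_n\le r_*$ (Theorem 3.3).

We do not decide whether the step bound is optimal for $q<2$. The weights in our divergence example have a very slowly divergent sum, and we make no claim of divergence for $\alpha_n=1/n$.

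## 2. Preliminaries

Write $J=J_q$ for the duality mapping, so that $qJ$ is the derivative of $\|\cdot\|^q$. The coefficient $k_q$ is the least constant in
$$\|x+y\|^q\le\|x\|^q+q\langle y,Jx\rangle+k_q\|y\|^q.\tag{2.1}$$
We have $k_2\ge1$, and by the parallelogram law $k_2=1$ exactly for Hilbert spaces. The operator $A$ is $\alpha$-isa of order $q$ if
$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^q\qquad(x,y\in X).$$
The letter $C$ denotes constants that may change from line to line.

**Proposition 1** ([16]) We have $\|Jx-Jy\|\le C\|x-y\|^{q-1}$. For bounded sequences, $\langle x_n-y_n,Jx_n-Jy_n\rangle\to0$ implies $x_n-y_n\to0$.

**Proposition 2** ([11, 17]) Let $T:X\to X$ be nonexpansive with a fixed point. There is a unique sunny nonexpansive retraction $Q$ onto $Fix(T)$. If $z=Qu$, $\{x_n\}$ is bounded and $x_n-Tx_n\to0$, then $\limsup\langle u-z,J(x_n-z)\rangle\le0$.

**Lemma 2.1** ([10]) We have $Fix(T_r)=\Gamma$, and $\|x-T_sx\|\le2\|x-T_rx\|$ for $0<s\le r$. For $z\in\Gamma$ and each bounded set there is a continuous, strictly increasing $\phi$ with $\phi(0)=0$ such that, for $x$ in that set and $r\le r_*$,
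$$\|T_rx-z\|^q\le\|x-z\|^q-rk_q(r_*^{q-1}-r^{q-1})\|Ax-Az\|^q-\phi(\|x-r(Ax-Az)-T_rx\|).\tag{2.2}$$

**Lemma 2.2** ([8]) An invertible linear isometry of a complex Banach space with spectrum $\{1\}$ is the identity.

The space $\mathcal X=\ell_q(\mathbb Z;X)$ is uniformly convex [7] and satisfies (2.1) with the same constant. Its duality mapping acts coordinatewise. On $\mathcal X$ and on its dual put
$$(Lx)_n=x_{n+1},\qquad\Delta=L-I,\qquad\mathcal D=2I-L-L^{-1}.$$
Then $\langle\mathcal De,x^*\rangle=\langle\Delta e,\Delta x^*\rangle$ and $\|\Delta Jd\|\le C\|\Delta d\|^{q-1}$.

Call $U:X\to X$ *critical* if $U0=0$ and $I-U$ is $(k_q/q)$-isa of order $q$. Such a map is nonexpansive by (2.1). We let it act coordinatewise on $\mathcal X$ and set $\mathcal R=I-L^{-1}U$.

**Lemma 2.3** Let $U$ be critical, $x,y\in\mathcal X$, $d=x-y$, $F=\mathcal Rx-\mathcal Ry$ and $p=q/(q-1)$. Then $\langle F,Jd\rangle\ge0$ and, with $C$ independent of $U$,
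$$\big|k_q\|\Delta d\|^q+q\langle\Delta d,Jd\rangle\big|+\|\Delta Jd-k_qJ\Delta d\|^p\le C\big(\langle F,Jd\rangle+\|F\|^q\big).\tag{2.3}$$

**Proof** The function
$$g(w)=\|d\|^q+q\langle w-d,Jd\rangle+k_q\|w-d\|^q-\|w\|^q$$
is nonnegative. By Proposition 1, $g(w+h)\le g(w)+\langle h,g'(w)\rangle+C\|h\|^q$. Minimizing in $h$ gives $\|g'(w)\|^p\le Cg(w)$, and Young's inequality then gives $g(w+h)\le C(g(w)+\|h\|^q)$.

At $w=Ux-Uy=L(d-F)$, criticality and convexity give
$$0\le g(w)\le\|d\|^q-\|d-F\|^q\le q\langle F,Jd\rangle.$$
Take $h=LF$. The left side of (2.3) equals $g(Ld)+\|g'(Ld)/q\|^p$, so the lemma follows. ∎

## 3. Main Results

We begin with the residual at the critical step. The proof uses two borrowed ideas: midpoints of almost isometric orbits are almost orbits, as in Bruck [4], and a blow-up is taken at the worst scale, as in Simon [13].

**Theorem 3.1** Suppose that $(X,q)$ is not exceptional. There is $C=C(X,q)$ such that, for every $\alpha$-isa operator $A:X\to X$ of order $q$ with a zero $z$, the map $U=I-r_*A$ satisfies
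$$\|U^{n+1}x-U^nx\|\le C\|x-z\|\,n^{-1/q}\qquad(x\in X,\ n\ge1).$$

**Proof** *Step 1: reduction.* Translate so that $z=0$. Then $U$ is critical. We shall prove that all critical maps satisfy
$$\|\Delta x\|^q\le C\|\mathcal Rx\|\,\|x\|^{q-1}\qquad(x\in\mathcal X).\tag{3.1}$$

To see that this suffices, let $x_n=U^nx_0$, $R=\|x_0\|$ and $N\ge1$. Put $y_n=0$ for $n\le0$. For $1\le n\le2N$, obtain $y_n$ by moving $Uy_{n-1}$ a distance $R/N$ towards $x_n$, stopping if $x_n$ is reached. For $n>2N$, do the same with target $0$.

Since $U$ is nonexpansive, $y_n=x_n$ for $N\le n\le2N$, $y_n=0$ for $n\ge3N$, and $\|y_n\|\le R$ throughout. The residuals $\|x_{n+1}-x_n\|$ are nonincreasing. So (3.1), applied to $y$, gives $N\|x_{2N}-x_{2N-1}\|^q\le3CR^q$, which is the required rate.

*Step 2: choice of scale.* Suppose (3.1) fails. Then there is a sequence of pairs $(U,x)$, $x\ne0$, with $\|\mathcal Rx\|\|x\|^{q-1}=o(\|\Delta x\|^q)$. We suppress its index; the symbols $O$ and $o$ refer to it.

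Let $\gamma=(q-1)/(2q)\le1/4$, and choose $m\ge1$ to maximize $m^{-\gamma}\|(L^m-I)\Delta x\|$. After rescaling $x$ and $U$,
$$\|(L^m-I)\Delta x\|=1,\qquad\|(L^i-I)\Delta x\|\le(|i|/m)^\gamma\quad(i\in\mathbb Z).\tag{3.2}$$
We may assume that $m$ is constant or tends to infinity. Put $V=\|\Delta x\|\ge1/2$ and $D=mV$.

The average of $L^i\Delta x$ over $0\le i<\lceil4\|x\|/V\rceil$ has norm at most $V/2$. Hence (3.2) gives $V/2\le(4\|x\|/D)^\gamma$, and therefore
$$\|\mathcal Rx\|D^{q-1}=o(V^{-q}).$$

Call a sequence of elements $y\in\mathcal X$ *admissible* if $\|y-x\|=O(D)$, $\|\Delta(y-x)\|=O(1)$, and
$$\mathcal Ry=a+\Delta b,\qquad\|a\|D^{q-1}+\|b\|\le\sigma\quad\text{for some }0<\sigma=o(V^{-q}).$$
The sequence $x$ is admissible, and shifts $L^i$ with $|i|=O(m)$ preserve admissibility.

*Step 3: midpoints.* Let $y^1,y^2$ be admissible with a common bound $\sigma$. Let $\mu,\lambda>0$ satisfy $\sigma=o(\mu)$ and $\mu\le\lambda D^q\to0$. The equation
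$$\mathcal Ry+\mu\mathcal De+\lambda e=0,\qquad e=y-\tfrac12(y^1+y^2),\tag{3.3}$$
has a solution, because it is the fixed point equation of a contraction with constant $(1+2\mu)/(1+2\mu+\lambda)$. We claim that
$$\|e\|=O(D),\qquad\|\Delta e\|=o(1).\tag{3.4}$$

Put $h=(y^1-y^2)/2$, $d^l=y-y^l$, $F^l=\mathcal Ry-\mathcal Ry^l$ and $s=1+\|\Delta e\|+\|e\|/D$. Then $\|F^l\|=o(s)$. Define
$$\Theta(a,b)=\langle a,J(a+b)+J(a-b)\rangle\ge0.$$
Pairing (3.3) with $Jd^1+Jd^2$ gives
$$\sum_l\langle F^l,Jd^l\rangle+\mu\sum_l\langle\Delta e,\Delta Jd^l\rangle+\lambda\Theta(e,h)=O(\sigma s^{q-1}).$$
By (2.3) and Young's inequality, replacing $\Delta Jd^l$ by $k_qJ\Delta d^l$ costs at most
$$C\mu s\big(\langle F^l,Jd^l\rangle^{1/p}+\|F^l\|^{q-1}\big)\le\langle F^l,Jd^l\rangle+o(\mu s^q).$$
Dividing by $\mu$, we obtain
$$k_q\Theta(\Delta e,\Delta h)+\Theta(e/D,h/D)=o(s^q).$$
Since $\Theta(a,b)\ge2\|a\|^q-C\|a\|\|b\|^{q-1}$, this forces $s=O(1)$. Then $\Theta(\Delta e,\Delta h)\to0$, and Proposition 1 applied to $\Delta h\pm\Delta e$ proves (3.4).

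With $\mu=(\sigma V^{-q})^{1/2}$ and $\lambda=\mu D^{-q}$, the solution $y$ is again admissible. Pass to an ultrapower of $\mathcal X$ along a free ultrafilter, with classes $[\,\cdot\,]$ and pairing $\langle[u],J[w]\rangle=\lim\langle u,Jw\rangle$. By (3.4), the classes $[\Delta(y-x)]$ with $y$ admissible form a set closed under midpoints. Hence
$$Y=\text{closure of }\{c[\Delta(y-y')]:c>0,\ y,y'\text{ admissible}\}\tag{3.5}$$
is a linear subspace, invariant under shifts by $O(m)$.

*Step 4: an inequality on $Y$.* Let $y,y'$ be admissible with bound $\sigma$, and let $1\le i\le m$. Solve (3.3) for the pairs $(L^iy,y')$ and $(y,L^iy')$, now with
$$\mu=(\sigma V^{-q})^{1/2},\qquad\lambda=(\sigma V^q)^{1/4}D^{-q}.$$
These parameters eventually satisfy the requirements of Step 3. Moreover $\mu=o(\lambda m^q)$ and $\lambda m^q\to0$.

The difference of the two solutions is $d=\bar d+e$, where $\bar d=\frac12(L^i-I)(y-y')$, $\|e\|=O(D)$ and $\Delta e=o(1)$. The corresponding $F$ is $-\mu\mathcal De-\lambda e=o(1)$, and
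$$0\le\langle F,Jd\rangle\le o(\mu)-\lambda\|d\|^{q-1}(\|d\|-\|\bar d\|).$$
It follows that $\|d\|\le\frac i2\|\Delta(y-y')\|+o(m)$ and $\langle F,Jd\rangle\to0$. By (2.3),
$$\Delta Jd-k_qJ\Delta d\to0,\qquad k_q\|\Delta d\|^q+q\langle\Delta d,Jd\rangle\to0.\tag{3.6}$$

Let $u$ be bounded with $m\Delta u$ bounded. Pair the first relation with $u$ and use $|\langle u,\Delta Jd\rangle|\le\|\Delta u\|\|d\|^{q-1}$. By homogeneity and density, every $w\in Y$ satisfies
$$k_q\langle[u],J(L^i-I)w\rangle\le\lim m^{q-2}\|m\Delta u\|\,(i\|w\|/m)^{q-1}.\tag{3.7}$$

*Step 5: contradiction.* Put $w_0=(L^m-I)\Delta x$. Then $[w_0]\in Y$, and (3.2) gives
$$\|w_0\|=1,\qquad\|(L^i-I)w_0\|\le2(|i|/m)^\gamma,\qquad\|(L^m-I)w_0\|\ge2-2^\gamma>\tfrac45.\tag{3.8}$$

Suppose first that $q<2$ and $m$ is constant. Take $i=1$ in Step 4, so that $d$ is bounded. For each $w$ in the dense set of (3.5), we obtain an element $d$ of the ultrapower with $\Delta d=\Delta w$ for which (3.6) holds exactly. Thus
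$$k_q\langle Lw,J\Delta w\rangle=\langle Lw,\Delta Jd\rangle=-\langle\Delta w,Jd\rangle=(k_q/q)\|\Delta w\|^q.$$
Equivalently, $\langle w+(q-1)Lw,J\Delta w\rangle=0$. Consequently
$$\|\Delta w+t(w+(q-1)Lw)\|\ge\|\Delta w\|\qquad(w\in Y,\ t\in\mathbb R).$$

Complexify $Y$ with the norm $(\int_0^{2\pi}\|\mathrm{Re}(e^{\mathrm is}w)\|^2ds)^{1/2}$. The inequality persists and $L$ remains an invertible isometry. Each spectral value $\zeta$ of $L$ is unimodular and is an approximate eigenvalue. Hence $|\zeta-1+t(1+(q-1)\zeta)|\ge|\zeta-1|$ for all real $t$, which means $(q-2)(1-\mathrm{Re}\,\zeta)=0$. By Lemma 2.2, $L=I$ on $Y$, contrary to (3.8).

In the remaining cases, fix $t>0$ with $2t^\gamma\le1/10$ and an integer $n\ge2$. Let $M$ be the average of $L^i$ over $0\le i<\lceil tm/n\rceil$. For $0\le l\le n$ put
$$w^l=(m\Delta)^lM^nw_0,\qquad a_l=\|[w^l]\|.$$
Since $\|m\Delta M\|\le2n/t$, we have $a_l\le(2n/t)^l$. Also $\|w^0-w_0\|\le1/10$, so (3.8) gives $a_1\ge1/2$.

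Each $[w^l]$ lies in $Y$. Indeed, $w^l$ is a combination of shifts of $w_0$ by $O(m)$, with bounded sum of absolute coefficients. Rounding the shifts down to multiples of $\lceil sm\rceil$ leaves boundedly many terms and causes an error $O(s^\gamma)$, where $s>0$ is arbitrary.

For $l\le n-2$ and $0<s<1$, apply (3.7) with $i=\lceil sm\rceil$, $w=[w^l]$ and $u=(L^i-I)w^l$. Telescoping gives
$$\|m\Delta u\|\le\tfrac im\|w^{l+2}\|,\qquad\|u\|\ge\tfrac im\big(\|w^{l+1}\|-s\|w^{l+2}\|\big).$$
Cancel $(\lim i/m)^q$ and let $s\to0$. This yields
$$k_qa_{l+1}^q\le a_{l+2}\,a_l^{q-1}\lim m^{q-2}.$$

If $q<2$ and $m\to\infty$, then $a_1=0$, which is false. If $q=2$, the ratios $a_{l+1}/a_l$ grow at least by the factor $k_2$, so
$$2^{-n}k_2^{n(n-1)/2}\le a_n\le(2n/t)^n.$$
Since $k_2>1$, this is impossible for large $n$. ∎

**Remark 1** The exponent is also optimal for $q<2$. In the Euclidean plane let $I-U$ be multiplication by $\mathrm i\varepsilon+2k_q\varepsilon^q$, with $\varepsilon=n^{-1/q}$. For large $n$ the map $U$ is critical, and its $n$-th residual from a unit vector is at least $(1-2k_q/n)^nn^{-1/q}$.

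We can now determine where the statement of [18] is valid.

**Theorem 3.2** The following are equivalent.

(a) $(X,q)$ is not exceptional.

(b) For all $A,B$ as in (1.1), every contraction $f:X\to X$ and all parameters satisfying (i)–(iv), the sequence (1.3) converges strongly to $z=Qf(z)$, where $Q$ is the sunny nonexpansive retraction onto $\Gamma$.

In the exceptional case, (b) already fails for a constant $f$.

**Proof** In a Hilbert space we use an example of the type in [15]. Let $A=I/\alpha$, $B=0$, $r_n=2\alpha$, $\theta_n=\beta_n=0$ and $f\equiv u=x_1\ne0$. Take $\alpha_n=0$ for odd $n$ and $\alpha_n=1/n$ for even $n$. Then $T_{r_n}=-I$ and $x_n=(-1)^{n+1}u$.

Now assume (a), and write $T_n=T_{r_n}$ and $\gamma_n=(1-\xi)\alpha_n$. As in [18], the distance $c_n$ from $x_n$ to the iterate without inertia satisfies
$$c_{n+1}\le(1-\gamma_n)c_n+\theta_n\|x_n-x_{n-1}\|.$$
Thus $c_n\to0$, and we may take $\theta_n=0$.

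Let $s_n=\|x_n-z\|$. The vector $x_{n+1}-z-\alpha_n(f(z)-z)$ has norm at most $(1-\gamma_n)s_n$. Hence $\{s_n\}$ is bounded, $s_{n+1}\le s_n+o(1)$, and
$$s_{n+1}^q\le(1-\gamma_n)s_n^q+\gamma_n\tau_n,\qquad\tau_n=\frac q{1-\xi}\langle f(z)-z,J(x_{n+1}-z)\rangle.\tag{3.9}$$

Suppose that $\ell=\limsup s_n>0$. Let $n$ run through any subsequence with $s_{n+1}\to\ell$. Fix $i\ge0$ and put $l=n-i$. Then $s_l,s_{l+1}\to\ell$, and (iv) gives $\|T_lx_l-z\|\to\ell$. From (2.2) and uniform convexity,
$$(r_*-r_l)(Ax_l-Az)\to0,\qquad x_l-r_l(Ax_l-Az)-T_lx_l\to0,\qquad\beta_l(T_lx_l-x_l)\to0.$$
With $U=I-r_*(A-Az)$, it follows that $x_{l+1}-T_lx_l\to0$ and $x_{l+1}-Ux_l\to0$.

Therefore $x_n-U^ix_{n-i}\to0$ and $x_{n+1}-U^{i+1}x_{n-i}\to0$. Theorem 3.1 gives $\limsup\|x_{n+1}-x_n\|\le C\ell i^{-1/q}$ for every $i\ge1$. So $x_{n+1}-x_n\to0$ and $x_n-T_nx_n\to0$ along the subsequence. By Lemma 2.1 with $r=\inf r_n$, also $x_{n+1}-T_rx_{n+1}\to0$. Proposition 2 now gives $\limsup\tau_n\le0$ along the subsequence.

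The subsequence was arbitrary. Hence there is $\ell'\in(\ell/2,\ell)$ such that, for large $n$, $s_{n+1}>\ell'$ implies $\tau_n\le(\ell/2)^q$. By (3.9), eventually
$$(s_{n+1}^q-\ell'^q)_+\le(1-\gamma_n)(s_n^q-\ell'^q)_+.$$
Thus $\limsup s_n\le\ell'$, a contradiction. ∎

For $B=0$ and a constant step $r<r_*$, the residuals are nonincreasing and, by (2.2), $q$-summable. They are therefore $o(n^{-1/q})$. The next theorem shows that for $q=2$ this is lost at $r_*$, and that Theorem 3.2 leaves no room above $r_*$.

**Theorem 3.3** Let $k>1$ and $\alpha>0$. There are a uniformly convex space $X$, isomorphic to $\ell_2$ and with $k_2=k$, an $\alpha$-isa operator $A:X\to X$ of order 2 with $A^{-1}(0)=\{0\}$, and a point $x_1$, with the following properties for $B=0$ and $r_*=2\alpha/k$.

(a) The iterates $x_{n+1}=x_n-r_*Ax_n$ satisfy $\limsup\sqrt n\,\|x_{n+1}-x_n\|>0$.

(b) For each $r'>r_*$ there are nonincreasing steps $r_n\le r'$ with $r_n\to r_*$, and nonincreasing weights $\alpha_n$ satisfying (ii), such that (1.3) with $f=0$ and $\theta_n=\beta_n=0$ is unbounded.

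**Proof** By scaling $A$ we may take $\alpha=k/2$, so that $r_*=1$. The space will be a sum of three-dimensional blocks. In each block the orbit spirals onto an axis and is then passed to the next block. Passing through infinitely many coordinates with summable losses is an idea familiar from Hundal's example [9].

*Step 1: the space.* Put $\kappa=\min\{1/4,(k-1)/2\}$ and $\rho=1/(300k^2)$. Define
$$\psi(t)=\min\{(k-1)t,\ \kappa(|t-\tfrac23|-\tfrac13)\}\quad(0\le t\le1),\qquad\psi(t)=0\quad(t\ge1),$$
and $\Psi(t)=-\int_t^\infty\psi$. Then $|\psi|\le\kappa/3$ and $0\le\Psi\le\kappa/9$. The two branches of $\psi$ meet at some $t_1\in(0,1/3)$.

Let $E=\mathbb R\times\mathbb C$, with Euclidean norm $|\cdot|$ and the real inner product as pairing. Set
$$\|(h,u)\|^2=h^2+|u|^2+2\rho^2h^2\Psi(t),\qquad t=\frac{|u|}{\rho|h|},$$
where the last term is zero if $h=0$. The gradient of $\frac12\|\cdot\|^2$ is $J(h,u)=(\mu_1h,\mu_2u)$, where
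$$\mu_1=1+\rho^2(2\Psi-t\psi)\in(0,2],\qquad\mu_2=1+\psi/t\in[3/4,k].$$
For $t\ge1$, $J$ is the identity. With $a_0=1+2\rho^2\Psi(0)\in[1,k]$ and $\tau_0=\rho t_1$,
$$\|(h,u)\|^2=a_0h^2+k|u|^2\qquad\text{when }|u|\le\tau_0|h|.\tag{3.10}$$

For almost every $t\in(t_1,1)$, the derivative of $J$ has eigenvalue $\mu_2$ in the angular direction. In the variables $(|h|,|u|)$ it is
$$\begin{pmatrix}1+\rho^2(2\Psi-2t\psi+t^2\psi')&\rho(\psi-t\psi')\\ \rho(\psi-t\psi')&1+\psi'\end{pmatrix}.$$
Here $|\psi'|=\kappa$, so the eigenvalues lie in $[1-2\kappa,1+2\kappa]\subset[1/2,k]$. Since $J$ is continuous and piecewise smooth,
$$\langle x-y,Jx-Jy\rangle\ge\tfrac12|x-y|^2,\qquad|Jx-Jy|\le k|x-y|.\tag{3.11}$$
So $\|\cdot\|$ is a norm with $|x|^2\le\|x\|^2\le(1+\rho^2)|x|^2$, and
$$\tfrac12|y|^2\le\|x+y\|^2-\|x\|^2-2\langle y,Jx\rangle\le k|y|^2.\tag{3.12}$$

These inequalities pass to $X=\ell_2(E)$. Hence $X$ is uniformly convex, isomorphic to $\ell_2$, and $k_2\le k$. By (3.10) and $\|(0,u)\|=|u|$, we have $k_2=k$.

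Write $\mathcal K_s=\{(h,u):|u|\le sh\}$. Fix $\tau=\tau_0/(60k)$ and $b=(b_1,b_2)=(1,\tau)/\|(1,\tau)\|$, so that $1/2\le b_1\le1$.

In the next two steps a dot denotes differentiation along a segment. By Jensen's inequality, a Lipschitz map $G$ is $\nu$-isa if $\langle\dot G,Jd\rangle\ge\nu\|\dot G\|^2$ almost everywhere on each segment with direction $d$. By continuity, a dense set of segments suffices.

*Step 2: the spiral.* For $0<\vartheta\le1/(20k)$ put $\Lambda=(1-\vartheta)(k^2-k/2)$ and $c=k^2-\Lambda\in(k/2,\,0.55k]$. Define
$$\varphi(h,u)=\max_{|v|\le\tau}\big(2\langle v,u\rangle-|v|^2h\big),\qquad S(h,u)=\varepsilon(0,\mathrm iu)+\varepsilon^2(-\Lambda\varphi/a_0,\ ku).$$
On $\mathcal K_\tau\setminus\{0\}$ we have $\varphi=|u|^2/h$. Almost everywhere on a segment, a maximizer $v$ gives $\dot\varphi=\langle v,\dot u\rangle+\langle v,\dot u-\dot hv\rangle$. With $\mu_1,\mu_2$ evaluated at $d=(\dot h,\dot u)$,
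$$\langle\dot S,Jd\rangle=\varepsilon^2H,\qquad H=k\mu_2|\dot u|^2-\Lambda(\mu_1/a_0)\dot h\dot\varphi.$$

If $|\dot u|\le\tau_0|\dot h|$, then $H=c|\dot u|^2+\Lambda|\dot u-\dot hv|^2$. Otherwise $|\dot hv|\le|\dot u|/(60k)$, and $H\ge0.65k|\dot u|^2$. In both cases
$$H\ge c|\dot u|^2+\tfrac1{40}|\dot u-\dot hv|^2.$$
Consequently $\|\dot S\|\le\varepsilon(c^{-1/2}+C\varepsilon)\sqrt H$. For small $\varepsilon$, the map $S$ is therefore $c'$-isa, where $c'=(c+k/2)/2>k/2$.

*Step 3: the transfer.* Put $K=12k^2$ and $t=t(z)=\langle z,Jb\rangle$. A point $z=(h,u)\in\mathcal K_{2\rho}$ equals $(h/b_1)b+w$ with $\|w\|\le3\rho h$. Thus $t\ge h/2$ and
$$K|z-tb|\le12K\rho t\le t/2.\tag{3.13}$$
For $M\ge3$, $s\ge0$ and $z\in\mathcal K_{2\rho}$, define
$$\chi(s,t)=\max_{0\le\sigma\le M}(2\sigma s-\sigma^2t),\qquad W(s,z)=-\chi b+K\sigma^2(z-tb).$$
In $W$, the number $\sigma=\min\{s/t,M\}$ is the maximizer, with $\sigma=M$ at $t=0$.

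On a segment with $z\in\mathcal K_{2\rho}\setminus\{0\}$, put $\delta=\dot s-\sigma\dot t$ and $e=\dot z-\dot tb$. Then $t|\dot\sigma|\le|\delta|$ and $\dot\chi=\sigma(\dot s+\delta)=2\sigma\delta+\sigma^2\dot t$. Hence
$$|\dot W|\le C_M(|\dot s|+|\delta|+\sigma|e|).\tag{3.14}$$
In particular, $W$ is Lipschitz and $|W(s,z)|\le C_Ms$.

Let $\zeta=J\dot z-\dot tJb$. By (3.11), $|\zeta|\le k|e|$ and $\langle e,\zeta\rangle\ge|e|^2/2$. By (3.12),
$$\dot t^2+\dot t\langle b,\zeta\rangle+\langle e,\zeta\rangle=\|\dot z\|^2\le\dot t^2+k|e|^2,$$
so $\dot t\langle b,\zeta\rangle\le k|e|^2$. Together with (3.13), these bounds give
$$\begin{aligned}\dot s^2+\langle\dot W,J\dot z\rangle&=\delta^2-(2\sigma\delta+\sigma^2\dot t)\langle b,\zeta\rangle+K\sigma^2\langle e,\zeta\rangle+2K\sigma\dot\sigma\langle z-tb,\zeta\rangle\\&\ge\delta^2-3k\sigma|\delta||e|+(6k^2-k)\sigma^2|e|^2\\&\ge\tfrac12(\delta^2+\sigma^2|e|^2).\end{aligned}\tag{3.15}$$

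To extend the construction beyond the cone, let $\Omega$ be the part of the polar cone of $\mathcal K_\rho$ in the Euclidean unit ball, and put
$$P(z)=\int_\Omega\langle a,z\rangle_+\,a\,da.$$
This Lipschitz map vanishes on $\mathcal K_\rho$. For $0\ne a\in\Omega$, the plane $a^\perp$ misses the interiors of $\pm\mathcal K_\rho$, so $J$ is the identity on it. Applying (3.11) to $\dot z$ and its orthogonal projection on $a^\perp$ gives $\langle a,\dot z\rangle\langle a,J\dot z\rangle\ge\frac12\langle a,\dot z\rangle^2$. Thus, for $z\neq0$,
$$\langle\dot P,J\dot z\rangle\ge\tfrac12\int_{\{a\in\Omega:\langle a,z\rangle>0\}}\langle a,\dot z\rangle^2da\ge C^{-1}|\dot P|^2.\tag{3.16}$$
The domain of integration has positive measure when $z\notin\mathcal K_\rho$. By homogeneity and compactness, the integral is at least $C^{-1}|\dot z|^2$ for all $z\notin\mathcal K_{2\rho}$.

Let $\Pi$ be the Euclidean projection onto $\mathcal K_{2\rho}$. On $E\oplus_2E$ define the Lipschitz map
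$$G(y,z)=\big((1+1/M)y,\ W(\|y\|,\Pi z)+\ell P(z)\big).$$
For large $\ell$, it is $\nu$-isa for some $\nu>0$. To check this, consider segments avoiding $z=0$. On the interval where $z\in\mathcal K_{2\rho}$, use (3.14)–(3.16) and $|\dot s|\le\|\dot y\|$. Elsewhere,
$$\langle\dot G,J(\dot y,\dot z)\rangle\ge\|\dot y\|^2-C_M(\|\dot y\|+|\dot z|)|\dot z|+\ell C^{-1}|\dot z|^2\ge\tfrac12(\|\dot y\|^2+|\dot z|^2).$$

*Step 4: the operator.* Let $\vartheta_j=2^{-j}/(20k)$ and $M_j=3/\vartheta_j$. Let $S_j,W_j,G_j$ be the corresponding maps, with constants $\Lambda_j,c_j',\ell_j,\nu_j$. The parameters $\varepsilon_j,\lambda_j>0$ will be chosen in Step 5. We always require that $S_j$ be $c_j'$-isa and that, with $\lambda_0=0$,
$$\varepsilon_j\le\frac1{4k},\qquad\lambda_jKM_j^2\le\frac1{10},\qquad\frac1{c_j'}+\frac{\lambda_j}{\nu_j}+\frac{\lambda_{j-1}}{\nu_{j-1}}\le\frac2k.\tag{3.17}$$
Since $c_j'>k/2$, this is ensured by upper bounds on the parameters that are fixed in advance. Terms with index $0$ are omitted.

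Put $\lambda_j'=(1+1/M_j)\lambda_j$. For $x=(x^j)_{j\ge1}$ define
$$(Ax)^j=S_jx^j+\lambda_j'x^j+\lambda_{j-1}\big(W_{j-1}(\|x^{j-1}\|,\Pi x^j)+\ell_{j-1}P(x^j)\big).$$
Thus $A$ is the sum of the maps $S_j$ on block $j$ and the maps $\lambda_jG_j$ on blocks $j,j+1$. For finitely supported $x,y$, the Cauchy–Schwarz inequality in each block and (3.17) give
$$\tfrac k2\|Ax-Ay\|^2\le\sum_j\big(c_j'\|S_jx-S_jy\|^2+\lambda_j\nu_j\|G_jx-G_jy\|^2\big)\le\langle Ax-Ay,J(x-y)\rangle.$$
By continuity, $A$ is defined on all of $X$ and these inequalities persist. So $A$ is $(k/2)$-isa. It is positively homogeneous, and its only zero is $0$ because $\|G_jx\|\ge\|x^j\|$.

Start from $x_1=(b,0,0,\dots)$ and let $x_{n+1}=x_n-r_nAx_n$, where $\{r_n\}\subset[1,5/4]$ is nonincreasing. All estimates and choices below are uniform over such sequences. Block $j$ depends only on the parameters of index at most $j$. Writing $x_n^j=(h_n,u_n)$, we record three facts.

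First, $x_n^j\in\mathcal K_\tau$, so $P$ and $\Pi$ never affect the orbit. Indeed, inductively $x^j_{n+1}$ is $\omega x_n^j-r_nS_jx_n^j$ plus a nonnegative multiple of $b$, for some $\omega\in[3/4,1]$. The former vector has first coordinate at least $\omega h_n$, and its second coordinate is $u_n$ times a factor satisfying
$$|\omega-r_nk\varepsilon_j^2-\mathrm ir_n\varepsilon_j|^2=\omega^2-r_n(2k\omega-r_n)\varepsilon_j^2+r_n^2k^2\varepsilon_j^4\le\omega^2-\varepsilon_j^2/8.\tag{3.18}$$

Second, $-W$ has nonnegative first coordinate, by (3.13) and $\chi\ge\sigma^2t$. Hence
$$h_{n+1}\ge(1-r_n\lambda_j')h_n.\tag{3.19}$$

Third, $x_n^j\to0$ geometrically once $\lambda_1,\dots,\lambda_j>0$ are fixed. This follows by induction on $j$ from
$$|u_{n+1}|\le(1-\lambda_j)|u_n|+C_j\|x_n^{j-1}\|,\qquad h_{n+1}\le(1-\lambda_j)h_n+C_j(|u_n|+\|x_n^{j-1}\|).$$

*Step 5: choice of parameters.* We choose $\varepsilon_j$, a time $N_j$, and $\lambda_j$, in this order. Put $N_0=0$, $g_0=1$ and
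$$g_j=\prod_{i\le j}(1-\vartheta_i)^3\big(1+b_2^2(r_{N_i}-1)/2\big)^{1/2}\ge\tfrac12.$$
The induction hypothesis is that, when $\varepsilon_j$ and $\lambda_j$ are temporarily set to zero, $x_n^j=t_nb$ with $t_n\ge g_{j-1}$ for all $n$ from some time $N$ on. This holds for $j=1$.

Fix a small tolerance $\eta>0$, depending on $k$ and $\vartheta_j$. Increase $N$ until the contributions from block $j-1$ after time $N$ have total norm at most $\eta$. Keep $\lambda_j=0$, and take $\varepsilon_j>0$ so small that $\|x_N^j-t_Nb\|\le\eta$ and $n_j:=\lceil\varepsilon_j^{-2}\rceil\ge N$.

By the equality in (3.18) with $\omega=1$, for small $\varepsilon_j$,
$$|u_{n_j}|\ge e^{-2k}(b_2/2-\eta)-\eta,\qquad|u_{n_j+1}-u_{n_j}|\ge\varepsilon_j|u_{n_j}|-C_j\|x^{j-1}_{n_j}\|.$$
The last term is $o(\varepsilon_j)$ by geometric decay. We may therefore fix $\varepsilon_j$ so that
$$\sqrt{n_j}\,\|x^j_{n_j+1}-x^j_{n_j}\|\ge e^{-2k}b_2/4+\eta.\tag{3.20}$$

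For $n'\ge N$ consider the norm
$$\Phi(h,u)=\Big(a_0h^2+\frac{2\Lambda_j}{2k-r_{n'}}|u|^2\Big)^{1/2}.$$
On $\mathcal K_\tau$, the map $I-r_nS_j$ raises $a_0h^2$ by at least $2r_n\Lambda_j\varepsilon_j^2|u|^2$. It lowers $|u|^2$ by at most $r_n(2k-r_n)\varepsilon_j^2|u|^2$. So it does not decrease $\Phi$ when $n\le n'$. Using the definition of $\Lambda_j$, we obtain
$$\Phi(x_{n'}^j)\ge g_{j-1}\Phi(b)-C\eta,\qquad\Phi(b)^2\ge(1-\vartheta_j)\big(1+b_2^2(r_{n'}-1)/2\big),$$
where $C$ depends only on $k$.

By (3.18), $u_n\to0$. Choose $n'=N_j>\max\{n_j,2N_{j-1}\}$ with $|u_{N_j}|\le\eta$. If $\eta$ was small enough, then
$$\sqrt{a_0}\,h_{N_j}\ge g+\eta,\qquad g:=g_j/(1-\vartheta_j).\tag{3.21}$$
Only finitely many steps are involved in (3.20) and (3.21). We can thus fix $\lambda_j>0$ so small that both remain true without the terms $+\eta$.

It remains to verify the hypothesis for $j+1$. With $\varepsilon_{j+1}=\lambda_{j+1}=0$, we have $x_n^{j+1}=t_nb$, where
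$$t_{n+1}=t_n+r_n\lambda_j\chi(\|x_n^j\|,t_n).$$
By (3.17), the right side is nondecre,asing in both $t_n$ and $\|x_n^j\|$. So (3.19) and (3.21) give $t_n\ge\bar t_n$ for $n\ge N_j$, where
$$s_{n+1}=(1-r_n\lambda_j')s_n,\qquad\bar t_{n+1}=\bar t_n+r_n\lambda_j\chi(s_n,\bar t_n),\qquad(s_{N_j},\bar t_{N_j})=(g,0).$$

Write $M=M_j$. While $s_n>M\bar t_n$, we have $\chi\ge Ms_n$. Hence $\bar t_n\ge M(g-s_n)/2$, and so $s_n>(1-2/M^2)g$. At the first time when $s_n\le M\bar t_n$, therefore, $s_n\ge(1-3/M^2)g$.

From that time on, $\chi=s_n^2/\bar t_n$, and $\bar t_n^2+s_n^2/(1+1/M)$ is nondecreasing. Since $s_n\to0$ geometrically, eventually $t_n\ge(1-3/M)g=g_j$. This completes the induction.

*Step 6: conclusion.* For $r_n\equiv1$, (3.20) proves (a).

For (b), fix $0<\eta_0\le\min\{1/4,r'-1\}$. For $N_{j-1}<n\le N_j$ put
$$r_n=1+\frac{\eta_0}j,\qquad\alpha_n=\frac1{(j+2)\log(j+2)\,(N_j-N_{j-1})}.$$
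Both sequences are nonincreasing, and (ii) and (iv) hold with $\delta_n=1-\alpha_n$. By (3.21), $\|x_{N_j}\|\ge g_j\ge C^{-1}j^{c_0}$ for some $c_0>0$.

By homogeneity, the iterates of (1.3) are $\prod_{i<n}(1-\alpha_i)\,x_n$. At $n=N_j$ the product is at least $C^{-1}(\log(j+2))^{-2}$. These iterates are therefore unbounded. ∎

## 4. Applications

We return to the two problems treated in [18, Section 4].

### 4.1. Application to Variational Inequality Problems

Let $Z\subset X$ be closed and convex, with a sunny nonexpansive retraction $Q_Z$. Consider the problem of finding $x\in Z$ such that
$$\langle Ax,J(y-x)\rangle\ge0\qquad(y\in Z).\tag{4.1}$$
For $x\in Z$ put $Bx=\{v:\langle v,J(y-x)\rangle\le0\text{ for all }y\in Z\}$. This operator is accretive. By the variational characterization of $Q_Z$ (see [2]), it is $m$-accretive with resolvent $Q_Z$. Since $L_p$, $p>2$, satisfies (2.1) with $q=2$ and constant $p-1$ [16], Theorem 3.2 gives the following result.

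**Theorem 4.1** Let $X=L_p[0,1]$ with $2<p<\infty$, let $A:X\to X$ be $\alpha$-isa of order 2, and suppose that (4.1) has a solution. Let $f$ be a contraction, and assume (i), (ii), (iv) and
$$0<\inf r_n\le\sup r_n\le2\alpha/(p-1).$$
Then (1.3), with $T_r=Q_Z(I-rA)$, converges strongly to a solution of (4.1). The same statement is false for $p=2$, even when $Z=X$.

### 4.2. Application to Convex Minimization Problems

Let $X$ be a Hilbert space and $L>0$. For $\alpha=1/L$, the operator in the Hilbert example of Theorem 3.2 is the gradient of $\frac L2\|x\|^2$, and the step used there is $2/L$. Thus Theorems 3.2, 4.1 and 4.2 of [18] fail at their stated endpoints, already for an unconstrained quadratic.

For operators defined on all of $X$, they become valid when $\limsup r_n<r_*$. In that case (2.2) gives $Ax_l-Az\to0$ directly in the proof of our Theorem 3.2, and Theorem 3.1 is not needed.
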